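# Optimal weight decay for deep ReLU networks can be zero, because in high dimensions they reduce exactly to ridge regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression with $n\ll p$, low-variance predictors act as an implicit ridge penalty, and this can make every explicit positive penalty harmful. We show that deep nonlinear networks inherit this behaviour in an exact form. For Gaussian data with spiked covariance and at least $12n$ low-variance predictors, with probability tending to one, every global minimizer of the squared loss with weight decay has a first layer of rank at most one. It coincides with a linear ridge predictor wherever that predictor stays within the range of its fitted values. This holds simultaneously for all depths, widths and weight decays, includes minimum-norm interpolation of noisy responses, and persists under small nonlinear changes of the response. We deduce the limiting risk of these networks and a sharp criterion for when interpolation beats positive weight decay. The proof rests on a deterministic certificate of linearity, which is a weighted graph on the training samples. The equivalence fails when $p/n$ is close to one, where the networks have no double-descent peak.

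## 1 Introduction

A linear model with many more predictors than samples can regularize itself. Kobak, Lomond and Sanchez (2020) showed that low-variance directions turn minimum-norm least squares into ridge regression. This implicit penalty can be too strong, so that the best explicit penalty is zero or negative. The linear theory has since become very precise (Bartlett et al., 2020; Wu and Xu, 2020; Richards et al., 2021; Hastie et al., 2022; Tsigler and Bartlett, 2023). Its motivation, however, came from deep learning (Zhang et al., 2017), and Kobak et al. left the case of nonlinear networks open.

We study fully connected networks of depth $L\ge2$,
$$f(x)=W_L\,\phi\big(\cdots\phi(W_1x+b_1)\cdots\big)+b_L,$$
with arbitrary finite widths. The activation $\phi$ is nondecreasing and 1-Lipschitz, with $\phi(t)=t$ for $t\ge0$. Examples are ReLU, leaky ReLU and ELU. The loss is
$$\sum_{i=1}^n\big(y_i-f(x_i)\big)^2+\mu\sum_{l=1}^L\|W_l\|_F^2,\tag{1}$$
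and biases are not penalized. An *optimal network* is a global minimizer of (1). For $\mu=0$ the term means a minimizer of $\sum_l\|W_l\|_F^2$ among the networks that interpolate the data.

One might expect a network that has to fit noise to use its nonlinearity, as it does in one dimension (Joshi et al., 2024). The linear theory would then be only an analogy. We prove the following:

1. On any data set that carries a suitable weighted graph, every optimal network is a linear ridge predictor within the range of its fitted values (Theorem 1).
2. In the spiked covariance model such a graph exists once there are $12n$ low-variance predictors, for any signal-to-noise ratio and any bounded spike strengths (Theorem 2).
3. The optimal weight decay can therefore be zero despite noisy responses. In that case, linear regression with a negative penalty beats every optimal network (Theorem 5).
4. The networks do become nonlinear if $p/n$ is close to one, or if a nonlinear signal lies along a sufficiently strong spike (Proposition 6).

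The closest precedent for findings 1 and 2 is Wang et al. (2022). They showed that two-layer networks with a skip connection recover a planted linear model when there are more samples than predictors. We treat every depth in the opposite regime, where the noise itself is interpolated. Explicit optimal networks are known for whitened or rank-one data (Ergen and Pilanci, 2021), and linear decision boundaries are known for two-layer classifiers on nearly orthogonal data (Frei et al., 2023). Our data satisfy none of these assumptions. Finding 3 has counterparts for linear and random-feature models (Cheng et al., 2022; Simon et al., 2024), but we know of none for the global minimizers of (1).

## 2 Results

### 2.1 Ridge predictors as networks

Let $X$ and $\mathbf y$ be the centred predictor matrix and response vector, with sample means $\bar x,\bar y$, and put $K=XX^\top$. We assume that $\mathbf y\ne0$ and that $K$ is invertible on $\mathbf 1^\perp$. All inverses are taken on that space. The ridge predictor is
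$$\ell_\lambda(x)=\bar y+\beta_\lambda^\top(x-\bar x),\qquad \beta_\lambda=X^\top\alpha_\lambda,\qquad \alpha_\lambda=(K+\lambda I)^{-1}\mathbf y.$$
Thus $\ell_0$ is the minimum-norm linear interpolator, and we set $\ell_\infty=\bar y$. As $\lambda$ runs through $[0,\infty]$, the norm $\|\beta_\lambda\|$ decreases continuously to zero. Write $I_\lambda=[\min_i\ell_\lambda(x_i),\max_i\ell_\lambda(x_i)]$.

For a network put $\nu(f)=\prod_l\|W_l\|_F$. By the inequality of arithmetic and geometric means,
$$\sum_l\|W_l\|_F^2\ge L\,\nu(f)^{2/L}.\tag{2}$$
An affine function with slope $\beta$ can be reproduced on the training set with $\nu=\|\beta\|$ and equality in (2). To do so, use one unit per layer, weights of norm $\|\beta\|^{1/L}$, and biases that keep all its preactivations positive. The question is whether any other network does better.

### 2.2 A graph that certifies linearity

Given edge weights $c_{ij}=c_{ji}\ge0$ on the training samples, the *Laplacian* $\Gamma$ acts by $(\Gamma v)_i=\sum_jc_{ij}(v_i-v_j)$. The *degree* of $i$ is $\sum_{j\neq i}c_{ij}$. Matrix norms without a subscript are operator norms. We call $\alpha\in\mathbf 1^\perp$ *certified* if some Laplacian satisfies
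$$\Gamma K\alpha=\alpha\qquad\text{and}\qquad\|X^\top\Gamma X\|<2.\tag{3}$$
This is a semidefinite feasibility problem. It depends on $X$ only through $K$, and it is unaffected by rescaling $\alpha$ or $X$.

**Theorem 1.** *Suppose that $\alpha_\lambda$ is certified for every $\lambda\in[0,\infty)$. Then optimal networks exist for all depths, widths and $\mu\ge0$. Each optimal network $f$ has a value $\lambda=\lambda(f)\in[0,\infty]$ such that*
$$|f(x)-\ell_\lambda(x)|\le2\operatorname{dist}\big(\ell_\lambda(x),I_\lambda\big)\qquad\text{for all }x.\tag{4}$$
*In particular, $f(x)=\ell_\lambda(x)$ whenever $\ell_\lambda(x)\in I_\lambda$. We have $\lambda=0$ exactly when $\mu=0$. If $\lambda<\infty$, all rows of $W_1$ are multiples of $\beta_\lambda$, and $\lambda=\mu\|\beta_\lambda\|^{2/L-2}$.*

*Proof.* Fix $\lambda<\infty$. Write $\alpha=\alpha_\lambda$, $\beta=\beta_\lambda$ and $v=K\alpha=X\beta$, and take $\Gamma$ from (3). Orient each edge $e=(i,j)$ so that $v_i\ge v_j$, and put $\omega_e=c_{ij}(v_i-v_j)\ge0$. For $u\in\mathbb R^n$ define
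$$N_+(u)=\sum_{e=(i,j)}\omega_e\,(u_i-u_j)_+,\qquad N(u)=\max\{N_+(u),N_+(-u)\}.$$
Then $N$ is a seminorm that vanishes on constants. Since $\alpha=\Gamma v$, we have $\alpha^\top u\le N(u)$. Since $(\phi(s)-\phi(t))_+\le(s-t)_+$, we also have $N(\phi(u))\le N(u)$.

*The first layer.* We claim that
$$N(Xw)\le\|\beta\|\,\|w\|,\quad\text{with equality only if $w$ is a multiple of $\beta$.}\tag{5}$$
Put $d_e=x_i-x_j$, so that $\beta=\sum_e\omega_ed_e$. Let $S$ be the set of edges with $w^\top d_e<0$, and define
$$\zeta=\sum_{e\in S}\omega_ed_e,\qquad \tau=\beta^\top\zeta=\sum_{e\in S}c_{ij}(v_i-v_j)^2.$$
Then $N_+(Xw)=w^\top(\beta-\zeta)$. For any unit vector $a$, Cauchy–Schwarz gives $(a^\top\zeta)^2\le\tau\,a^\top X^\top\Gamma Xa$. Hence
$$\|\beta-\zeta\|^2\le\|\beta\|^2-\big(2-\|X^\top\Gamma X\|\big)\tau.$$
So $\|\beta-\zeta\|<\|\beta\|$ unless $\tau=0$, in which case $\zeta=0$. Applying this to $w$ and $-w$ proves (5).

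*The remaining layers.* For each unit in layer $l$, apply $N$ to its vector of preactivations on the training set, and collect the results in a vector $\mathbf n_l$. The properties of $N$ give $\mathbf n_l\le|W_l|\,\mathbf n_{l-1}$ entrywise, so $\|\mathbf n_l\|\le\|W_l\|_F\|\mathbf n_{l-1}\|$. With $\mathbf f=(f(x_i)-\bar y)_i$, it follows that
$$\alpha^\top\mathbf f\le\|\beta\|\,\nu(f).\tag{6}$$
If equality holds and $\nu(f)>0$, then (5) forces every row of $W_1$ to be a multiple of $\beta$.

*Optimality.* Suppose $\nu(f)\le\|\beta\|$. Using $\mathbf y-v=\lambda\alpha$, $\alpha^\top v=\|\beta\|^2$ and (6),
$$\|\mathbf y-\mathbf f\|^2=\|\mathbf y-v\|^2+2\lambda\,\alpha^\top(v-\mathbf f)+\|v-\mathbf f\|^2\ge\|\mathbf y-v\|^2+\|v-\mathbf f\|^2.\tag{7}$$

Let $\mu>0$. Given any $f$, choose $\lambda$ with $\|\beta_\lambda\|=\min\{\nu(f),\|\beta_0\|\}$. By (2) and (7), the network that reproduces $\ell_\lambda$ is at least as good as $f$. It is strictly better if $\nu(f)>\|\beta_0\|$ or if the fitted values differ. This includes the case $\nu(f)=0$, in which $f$ is constant. The infimum of (1) is therefore attained, by compactness of $[0,\infty]$. Every minimizer has $\nu(f)=\|\beta_\lambda\|$ and the fitted values of $\ell_\lambda$.

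For $\mu=0$, inequality (6) shows that each interpolating network has $\nu(f)\ge\|\beta_0\|$. The same conclusions then hold with $\lambda=0$.

If $\lambda=\infty$, then $f=\bar y$. Otherwise (6) is an equality, so the rows of $W_1$ are multiples of $\beta_\lambda$. Thus $f=g\circ\ell_\lambda$, where $g$ has Lipschitz constant at most $\nu(f)/\|\beta_\lambda\|=1$. The function $g$ fixes both endpoints of $I_\lambda$, so it is the identity between them. This gives (4).

Finally, for $\mu>0$ the vector $\beta_\lambda$ minimizes $\|\mathbf y-X\beta\|^2+\mu L\|\beta\|^{2/L}$. When $\beta_\lambda\neq0$, stationarity gives the formula for $\lambda$. ∎

For whitened data, the complete graph satisfies the first condition in (3) with $\|X^\top\Gamma X\|=1$. The room between 1 and 2 comes from the monotonicity of $\phi$. It is what allows $p$ to be only a constant multiple of $n$.

### 2.3 The spiked covariance model

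Let $\xi\sim\mathcal N(0,I_k)$ and $z\sim\mathcal N(0,\Sigma_0)$ be independent, with $z\in\mathbb R^q$. Choose the scale of the predictors so that $\operatorname{tr}\Sigma_0=1$. The samples are independent copies of
$$x=\big(\sqrt{\theta_1/n}\,\xi_1,\dots,\sqrt{\theta_k/n}\,\xi_k,\ z\big),\qquad y=b^\top\xi+h(\xi),\tag{8}$$
where $b\ne0$ and $0\le\theta_j\le\bar\theta$. A coordinate with $\theta_j=0$ is unobserved and acts as response noise. The numbers $k$ and $\bar\theta$ are fixed, and everything else may depend on $n$. We assume one of the following:

* **(A)** $\|\Sigma_0\|\le1/(35n)$.
* **(B)** $\Sigma_0=I_q/q$ and $q\ge12n$.

Bounded $\theta_j$ is the regime in which the implicit penalty matters, since a ridge penalty of $\operatorname{tr}\Sigma_0=1$ shrinks the $j$th coefficient by the factor $\theta_j/(1+\theta_j)$.

Up to rotation and scaling, (8) includes every Gaussian linear model whose covariance is the identity plus a bounded number of spikes of size $O(p/n)$. The regression vector can be arbitrary, because its component outside the spikes can be made one more coordinate of $\xi$. The covariance $I+\rho\mathbf 1\mathbf 1^\top$ of Kobak et al. corresponds to $\theta_1=n(1+\rho p)/(p-1)$.

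Below, "with high probability" means with probability tending to one as $n\to\infty$.

**Theorem 2.** *There is $\delta=\delta(k,\bar\theta)>0$ with the following property. Assume (A) or (B), and $|h(\xi)|\le\delta\|b\|(1+\|\xi\|)$. Then with high probability $\alpha_\lambda$ is certified for all $\lambda\ge0$, so Theorem 1 applies simultaneously to all depths, widths and weight decays. Moreover, for an independent test point $x$,*
$$\sup_f\ \mathbb P_x\big(f(x)\ne\ell_{\lambda(f)}(x)\big)\to0,\qquad\sup_f\ \frac{\mathbb E_x\big(f(x)-\ell_{\lambda(f)}(x)\big)^2}{\|b\|^2}\to0$$
*in probability, where the suprema run over all optimal networks.*

The constant $\delta$ does not shrink with $n$. A fixed nonlinear signal in a few variables can thus be missed entirely, at every depth and every weight decay, however many samples there are.

### 2.4 Two constructions of graphs

The first lemma realizes a prescribed matrix as a Laplacian on a random subspace, up to a small error. The second removes the error.

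**Lemma 3.** *Fix $d$ and $\eta\in(0,1)$. Let $B$ be a symmetric $d\times d$ matrix with $\eta I\preceq B\preceq I$. Let the columns of $Q$ be a uniformly random orthonormal $d$-frame in $\mathbf 1^\perp$. With high probability there is a Laplacian $\Gamma$ whose norm and degrees are at most $1+o(1)$, and for which all entries of $\sqrt n\,(\Gamma Q-QB)$ are $o(1)$. The estimates are uniform in $B$.*

*Proof.* Let $G$ have independent rows $g_i\sim\mathcal N(0,I_d)$, and let $H$ be the centring matrix. We may take $Q=HG(G^\top HG)^{-1/2}$.

Put $A=I-B$. Let $M(g,g')$ be the density of $\mathcal N(Ag,I-A^2)$ at $g'$ relative to $\mathcal N(0,I)$. This is Mehler's kernel. In an eigenbasis of $A$ it is a product of factors
$$(1-a^2)^{-1/2}\exp\Big(\frac{2ast-a^2(s^2+t^2)}{2(1-a^2)}\Big),\qquad0\le a\le1-\eta.$$
It is therefore positive, symmetric and positive semidefinite, and $M(g,g)\le C\exp\big(\frac{1-\eta}{2-\eta}\|g\|^2\big)$.

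With high probability all $g_i$ lie in the ball $\mathcal B=\{\|g\|^2\le(2+\eta)\log n\}$. On this ball,
$$M(g,g')\le\sqrt{M(g,g)M(g',g')}\le Cn^{1-\eta^2/2}.$$
For $g\in\mathcal B$, a draw from $\mathcal N(Ag,I-A^2)$ leaves $\mathcal B$ with polynomially small probability, because $\|A\|\le1-\eta$.

Condition on $g_i\in\mathcal B$. The independent vectors $M(g_i,g_j)\mathbb 1\{g_j\in\mathcal B\}\,(1,g_j)$, $j\ne i$, have mean $(1,Ag_i)$ up to a polynomially small error. Their coordinates and second moments are bounded by $Cn^{1-\eta^2/2}\log n$. Bernstein's inequality and a union bound give, for some $c_0>0$ and all $i$,
$$\frac1n\sum_jM(g_i,g_j)=1+O(n^{-c_0}),\qquad\frac1n\sum_jM(g_i,g_j)\,g_j=Ag_i+O(n^{-c_0}).$$
The terms with $j=i$ are absorbed in the errors.

Take $c_{ij}=M(g_i,g_j)/n$. The Laplacian is the diagonal matrix of row sums minus a positive semidefinite matrix, so its norm and degrees are at most $1+o(1)$. Also $\Gamma G=GB+o(1)$ entrywise. Finally, the entries of $G$ are $O(\sqrt{\log n})$, its column means are $O_P(n^{-1/2})$, and $G^\top HG/n=I+O_P(n^{-1/2})$. As $\Gamma H=\Gamma$, the same estimate holds with $\sqrt n\,Q$ in place of $G$. ∎

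For $v\in\mathbb R^n$ define the norms
$$\|v\|_n=\frac{\|v\|}{\sqrt n},\qquad\|v\|_\psi=\inf\Big\{t>0:\frac1n\sum_ie^{v_i^2/t^2}\le2\Big\}.$$
We use the elementary bounds
$$\|v\|_n\le\|v\|_\psi\le\min\Big\{2\|v\|_\infty,\frac{\|v\|}{\sqrt{\log(n+1)}}\Big\},\qquad\|\Gamma v\|_\psi\le2D\|v\|_\psi,\tag{9}$$
where $\Gamma$ is a Laplacian with degrees at most $D$. The last bound follows from Jensen's inequality, because $I-\Gamma/D$ is doubly stochastic.

Say that $v$ has *Gaussian shape* if the empirical distribution function of its entries is uniformly within $n^{-1/3}$ of the standard normal distribution function $\Phi$. By the Dvoretzky–Kiefer–Wolfowitz inequality, a uniformly random $v\in\mathbf 1^\perp$ with $\|v\|_n=1$ has Gaussian shape with high probability.

**Lemma 4.** *Let $n$ be large and let $v$ have Gaussian shape. Suppose $w,e\in\mathbf 1^\perp$ satisfy $\|w-v\|_\psi\le10^{-3}$ and $\|e\|_\psi\le10^{-3}$. Then some Laplacian satisfies $\Gamma w=w+e$ and $\|\Gamma\|\le3$. In addition, for either sign,*
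$$\#\{j:\pm w_j\ge2t\}\ge ne^{-8t^2}\qquad\text{for }1\le t\le\sqrt{(\log n)/24}.\tag{10}$$

*Proof.* The left side of (10) is at least $n\big(\Phi(-3t)-n^{-1/3}-2e^{-10^6t^2}\big)$. We have $\Phi(-3t)\ge3e^{-8t^2}$ for $t\ge1$, and each subtracted term is at most $e^{-8t^2}$. This proves (10).

*Large entries of $e$.* Put $t_i=160|e_i|$, so that $\frac1n\sum_ie^{39t_i^2}\le2$. Call $i$ *exceptional* if $t_i>1+|w_i|$. For such $i$, let
$$T_i=\{j:\operatorname{sign}(e_i)\,w_j\le-2t_i\}.$$
Since $1<t_i^2\le\log(2n)/39$, we can apply (10) to get
$$\sum_{i\text{ exceptional}}\frac{t_i}{|T_i|}\le\frac1n\sum_{i\text{ exceptional}}e^{9t_i^2}\le2e^{-30}<1.$$
Join each exceptional $i$ to every $j\in T_i$ by an edge of weight
$$\frac{|e_i|}{|T_i|\,|w_i-w_j|}\le\frac1{160\,|T_i|},$$
and let $\Gamma'$ be the sum of these star Laplacians. The star at $i$ contributes $e_i$ to $(\Gamma'w)_i$ and $-e_i/|T_i|$ to each coordinate in $T_i$. Consequently the degrees of $\Gamma'$ are at most $1/80$, so $\|\Gamma'\|\le1$. The remainder $e'=e-\Gamma'w$ lies in $\mathbf 1^\perp$ and satisfies
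$$|e_i'|\le(1+|w_i|)/80\qquad\text{for all }i.$$

*The remainder.* An interval with centre $t$ and radius $(1+|t|)/10$ has standard normal mass at most $1/8$. Fewer than $n/50$ indices have $|w_j-v_j|>1/20$. Hence, for every $t$, at most $n/4$ entries of $w$ lie within $(1+|t|)/20$ of $t$. For every set $S$ with $|S|\le n/2$ this gives
$$\sum_{i\in S,\,j\notin S}\frac{|w_i-w_j|}n\ge\sum_{i\in S}\frac{1+|w_i|}{80}\ge\Big|\sum_{i\in S}e_i'\Big|.$$
Passing to complements, the first expression dominates the last for all $S$.

By the theorem of Gale (1957), a vector with zero sum is the net outflow of a flow with given edge capacities if its sum over each set is at most the capacity of the corresponding cut. Apply this with capacities $|w_i-w_j|/n$. We obtain symmetric numbers $s_{ij}\in[-1,1]$ with $e_i'=\frac1n\sum_js_{ij}(w_i-w_j)$. The weights $(1+s_{ij})/n$ define a Laplacian $\Gamma''$ with $\Gamma''w=w+e'$ and $\|\Gamma''\|\le2$. Take $\Gamma=\Gamma'+\Gamma''$. ∎

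### 2.5 Proof of Theorem 2

We may assume $\|b\|=1$. Constants $C$ depend only on $k$ and $\bar\theta$, and all estimates hold with high probability.

Let $\Xi$, $Z$ and $\Delta$ contain the centred samples of $\xi$, $z$ and $h(\xi)$, and put $\Theta=\operatorname{diag}(\theta_j)$. Then
$$\mathbf y=\Xi b+\Delta,\qquad K=\tfrac1n\Xi\Theta\Xi^\top+K_0,\qquad K_0=ZZ^\top.$$
Set $r=\sqrt{n\|\Sigma_0\|}$. By the inequalities of Gordon (1985) and Gaussian concentration, the eigenvalues of $K_0$ on $\mathbf 1^\perp$ lie between $(1-r)^2-o(1)$ and $(1+r)^2+o(1)$. Define $\bar K=\frac1n\Xi\Theta\Xi^\top+\|K_0\|I$ and $\Lambda=\bar\theta+2$. On $\mathbf 1^\perp$ we then have
$$\tfrac12I\preceq K\preceq\bar K\preceq\Lambda I,\qquad\|K_0-I\|\le0.7.\tag{11}$$
The eigenbasis of $K_0$ is uniformly random. So for bounded $F$, and for $v,v'\in\mathbf 1^\perp$ independent of $K_0$ and bounded in $\|\cdot\|_n$,
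$$\frac{v^\top F(K_0)v'}n=\frac{\operatorname{tr}F(K_0)}n\cdot\frac{v^\top v'}n+o(1).\tag{12}$$

For $s\in[0,1]$ put
$$a_s=\big((1-s)K+sI\big)^{-1}\mathbf y,\qquad a_s^0=\big((1-s)K+sI\big)^{-1}\Xi b.$$
Every $\alpha_\lambda$ is a multiple of some $a_s$, so it suffices to certify all $a_s$.

**Step 1: a margin below 2.** Fix $s$ and write $a=a_s^0$. We claim that $\|K_0\|\|a\|^2\le1.99\,a^\top K_0a$, which implies
$$a^\top\bar Ka\le1.99\,a^\top Ka.\tag{13}$$
Under (A) the claim holds because $(1+r)^2/(1-r)^2<1.98$.

Under (B), note that $((1-s)K_0+sI)a$ lies in the column space of $\Xi$, which is independent of $K_0$. By (12), the quotient $a^\top K_0a/\|a\|^2$ is, up to $o(1)$, the average of the eigenvalues $\kappa$ of $K_0$ with weights $((1-s)\kappa+s)^{-2}$. The ratio of these weights to $\kappa^{-2}$ is nondecreasing in $\kappa$. The average is therefore at least
$$\frac{\operatorname{tr}K_0^{-1}}{\operatorname{tr}K_0^{-2}}=(1-r^2)^2+o(1).$$
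Here we used the first two inverse moments of the Marchenko–Pastur law, $(1-r^2)^{-1}$ and $(1-r^2)^{-3}$. The claim follows because $(1+r)^2/(1-r^2)^2=(1-r)^{-2}<1.98$.

**Step 2: an approximate certificate.** Keep $s$ fixed and put $v=Ka$. Let $V\subset\mathbf 1^\perp$ be a subspace of dimension $k+2$ that contains $a$, $v$ and the columns of $\Xi$. With $\eta=1/(200\Lambda)$, define on $V$
$$B=\frac{aa^\top}{a^\top v}+\eta\Big(I-\frac{vv^\top}{\|v\|^2}\Big).$$
Then $Bv=a$. By (11), $\|a\|^2\le2a^\top v$ and $\|v\|^2\le\Lambda a^\top v$, so $\|B\|\le3$.

To bound $B$ from below, write $u\in V$ as $tv+u_\perp$ with $u_\perp\perp v$. Then $|t|\,a^\top v\le|a^\top u|+\|a\|\|u_\perp\|$, and so
$$\|u\|^2\le2\Lambda\frac{(a^\top u)^2}{a^\top v}+(4\Lambda+1)\|u_\perp\|^2\le\frac{5\Lambda}\eta\,u^\top Bu.$$
Thus $B\succeq2\varepsilon I$, where $\varepsilon=\eta/(10\Lambda)$.

The law of $(\Xi,Z)$ is unchanged if we apply an independent, uniformly random orthogonal map of $\mathbb R^n$ that fixes $\mathbf 1$. Such a map turns an orthonormal basis of $V$ into a uniformly random frame, and it leaves the matrix of $B$ in that basis unchanged. We can therefore apply Lemma 3 conditionally to $(B-\varepsilon I)/\|B\|$ and multiply the result by $\|B\|$. This gives a Laplacian $\Gamma_s$ with degrees at most 4 and
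$$\|a-\Gamma_sv-\varepsilon v\|_\infty=o(1).\tag{14}$$

Up to $o(1)$ in operator norm, $\Gamma_s$ is block diagonal with respect to $V\oplus V^\perp$. The first block is $B-\varepsilon I$, and the second has norm at most $\|B\|\le\|a\|^2/a^\top v+\eta$. The matrix $\bar K$ preserves $V$ and equals $\|K_0\|I$ on $V^\perp$. Treating the two blocks separately and using (13), we get
$$\|X^\top\Gamma_sX\|\le\|\bar K^{1/2}\Gamma_s\bar K^{1/2}\|\le\frac{a^\top\bar Ka}{a^\top Ka}+\eta\Lambda+o(1)\le1.996.\tag{15}$$
By the same invariance, $v/\|v\|_n$ has Gaussian shape. By (11), $\|v\|_n\ge1/3$.

**Step 3: stability.** We show that, simultaneously for all $s,s'\in[0,1]$,
$$\|a_{s'}-a_s^0\|_\psi+\|Ka_{s'}-Ka_s^0\|_\psi\le C\big(|s-s'|+\delta\big).\tag{16}$$
The columns of $\Xi$ have $\psi$-norm at most $C$, and $\|\Delta\|_\psi\le C\delta$. Let $u$ be one of these $k+1$ vectors, and put $E=K_0-I$ on $\mathbf 1^\perp$. Given $u$, the vector $E^ju$ is a multiple of $u$ plus a vector $\zeta$ whose direction is uniform in $\{\mathbf 1,u\}^\perp$.

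This direction is that of $g-Pg$, where $g$ is standard Gaussian and $P$ projects onto the span of $\mathbf 1$ and $u$. Chebyshev's inequality, the $\chi^2$ tail bound and (9) show that, with probability $1-O(1/n)$,
$$\|g\|_\psi\le3,\qquad\|Pg\|_\psi\le2,\qquad\|g-Pg\|_n\ge5/6.$$
Then $\|\zeta\|_\psi\le6\|\zeta\|_n$. Take a union bound over $j\le\log^2n$, and use $\|\cdot\|_\psi\le\sqrt n\,\|\cdot\|_n$ for larger $j$. Since $\|E\|\le0.7$, we obtain
$$\|E^ju\|_\psi\le7\,(0.8)^j\|u\|_\psi\qquad\text{for all }j\ge0.\tag{17}$$

Put $t_s=\Theta\Xi^\top a_s/n\in\mathbb R^k$. The definition of $a_s$ gives
$$a_s=\sum_{j\ge0}(s-1)^jE^j\big[\Delta+\Xi\big(b-(1-s)t_s\big)\big],\qquad Ka_s=(I+E)a_s+\Xi t_s.$$
The same formulas hold for $a_s^0$ and the corresponding $t_s^0$, with $\Delta$ omitted. By (11) and the resolvent identity, $\|t_s^0\|\le C$ and $\|t_{s'}-t_s^0\|\le C(|s-s'|+\delta)$. Subtracting the two series and applying (17) proves (16).

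**Step 4: an exact certificate.** Apply Steps 1 and 2 on a fixed finite grid in $[0,1]$ with spacing at most $\delta$. For any $s'$, let $s$ be the nearest grid point and let $v=Ka_s^0$. Define
$$w=\frac{Ka_{s'}}{\|v\|_n},\qquad e=\frac{a_{s'}-\Gamma_sKa_{s'}-\varepsilon Ka_{s'}}{\varepsilon\|v\|_n}.$$
By (9), (14) and (16), both $e$ and $w-v/\|v\|_n$ have $\psi$-norm at most $C\delta+o(1)$. Choose $\delta$ so that this is below $10^{-3}$. Lemma 4 gives a Laplacian $\tilde\Gamma$ with $\tilde\Gamma w=w+e$ and $\|\tilde\Gamma\|\le3$. Then $\Gamma=\Gamma_s+\varepsilon\tilde\Gamma$ satisfies
$$\Gamma Ka_{s'}=a_{s'},\qquad\|X^\top\Gamma X\|\le1.996+3\varepsilon\Lambda<2.$$
So every $a_{s'}$ is certified.

**Step 5: test points.** Put $\varrho=\|K\alpha_\lambda\|_n\le\|\mathbf y\|_n\le C$. By (10), the interval $I_\lambda$ extends at least $\varrho\sqrt{(\log n)/24}$ on each side of $\bar y$.

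We also have $\|\beta_\lambda\|^2\le2n\varrho^2$, $\|\operatorname{Cov}x\|\le C/n$ and $\|\bar x\|^2\le2/n$. Given the data, $\ell_\lambda(x)-\bar y$ is therefore Gaussian, with absolute mean and standard deviation at most $C\varrho$. The Gaussian tail bound and (4) give both limits, uniformly in $\lambda$. ∎

### 2.6 Implicit over-regularization of deep networks

We now specialize to one spike that carries the signal, as in Kobak et al.:
$$y=b\xi_1+\sigma\xi_2,\qquad\theta_1\to\theta>0,\quad\theta_2=0,\qquad\Sigma_0=I_q/q,\quad n/q\to c.\tag{18}$$
Here $b,\sigma>0$ are fixed scalars. The *risk* of $f$ is $\mathbb E(y-f(x))^2$ at a test point.

Let $m=m(\lambda)$ be the integral of $(\kappa+\lambda)^{-1}$ against the Marchenko–Pastur law with ratio $c$. It satisfies $\lambda=1/m-1/(1+cm)$, and it decreases from $m(0)=1/(1-c)$ to $m(\infty)=0$. Define
$$R(\lambda)=\frac{\sigma^2+b^2/(1+\theta m)^2}{1-cm^2/(1+cm)^2},\qquad T=1+\frac\theta{1-c}.$$

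**Theorem 5.** *Assume (18) and $q\ge12n$.*

*(a) Uniformly over all optimal networks, the difference between the risk of $f$ and $R(\lambda(f))$ tends to zero in probability. In particular, minimum-norm interpolating networks of any depth and width have limiting risk*
$$R(0)=\frac{\sigma^2+b^2/T^2}{1-c}.$$

*(b) Suppose that*
$$\theta b^2>c(1-c)\,T\,(\sigma^2T^2+b^2).\tag{19}$$
*Then zero weight decay is asymptotically optimal. For each $\epsilon>0$ there is $\epsilon'>0$ such that, with high probability, every optimal network with mean squared training error at least $\epsilon$ has risk at least $R(0)+\epsilon'$. Moreover, for some $\lambda<0$ the linear predictor $\ell_\lambda$ has limiting risk below $R(0)$.*

*(c) If the strict inequality (19) is reversed, then at each fixed depth some positive weight decay improves on $R(0)$ by a constant, with high probability.*

*Proof.* (a) The linear risk formula is an instance of known asymptotics (Wu and Xu, 2020; Hastie et al., 2022). We derive it for completeness.

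Fix $\lambda\ge-1/4$, and let $t$ be the coefficient of $\xi_1$ in $\ell_\lambda$. Then $(K_0+\lambda I)\alpha_\lambda=\Xi w$, where $w=(b-t,\sigma)$. By (12), $t=\theta m(b-t)+o(1)$, so $b-t\to b/(1+\theta m)$. The intercept tends to zero, because $\bar x$ is independent of the centred data. The risk is therefore
$$\|w\|^2+\frac{\alpha_\lambda^\top K_0\alpha_\lambda}q+o(1)=\|w\|^2\big(1+c(m+\lambda m')\big)+o(1).$$
Differentiating the equation for $m$ identifies the limit as $R(\lambda)$. By (11), the risks are equicontinuous in $\lambda/(1+\lambda)$, so the convergence is uniform on $[0,\infty]$. Theorem 2 transfers it to the networks.

(b) Regarding $R$ as a function of $m$,
$$\frac12\frac{d\log R}{dm}=-\frac{\theta b^2}{(1+\theta m)\big(\sigma^2(1+\theta m)^2+b^2\big)}+\frac{cm}{(1+cm)\big((1+cm)^2-cm^2\big)}.$$
The first term is strictly increasing. The second vanishes if $c=0$. Otherwise its logarithmic derivative on $(0,m(0)]$ is at least $(1-c)^2-2c>0$. At $m(0)$ the second term equals $c(1-c)$.

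Hence (19) says exactly that the derivative is negative at $m(0)$, and it is then negative on all of $(0,m(0)]$. So $R$ is strictly increasing on $[0,\infty]$, and $R(\lambda)<R(0)$ for small negative $\lambda$. The mean squared training error of $\ell_\lambda$ is at most $4\lambda^2\|\mathbf y\|_n^2$. An error of at least $\epsilon$ therefore keeps $\lambda$ bounded away from zero, and (a) completes the argument.

(c) Now $R(\lambda)<R(0)$ for small $\lambda>0$. Take $\mu=\epsilon\|\beta_0\|^{2-2/L}$. Comparison with the interpolator bounds the sum of squared residuals by $\epsilon L\|\beta_0\|^2\le2\epsilon L\|\mathbf y\|^2$. By (11), this sum is at least $(\lambda/(\lambda+\Lambda))^2\|\mathbf y\|^2$. For small $\epsilon$ it follows that $\lambda(f)\le C\sqrt{\epsilon L}$. Theorem 1 gives $\lambda(f)\ge\epsilon$, and (a) applies. ∎

For any $\theta$, $b$ and $\sigma$, condition (19) holds once $q/n$ is large enough. It also holds at the ratios simulated by Kobak et al., namely $c=0.064$, $\theta\approx6.5$ and $b^2/\sigma^2=10$.

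When $c=0$, we get $R(0)=\sigma^2+b^2/(1+\theta)^2$. This is the limiting risk of ridge regression on the spike alone, with penalty $\operatorname{tr}\Sigma_0=1$. The random covariates thus impose the same penalty on a deep network as on a linear model.

### 2.7 Where the equivalence ends

Theorem 2 needs both a lower bound on $q/n$ and a restriction on $h$.

**Proposition 6.** *Let $\phi$ be the ReLU, let the first layer have width at least $n$, and let $\mu=0$. The following hold at every depth.*

*(a) In model (18) with $q\ge n$, with high probability every optimal network has risk at most $C(1+\theta)(b^2+\sigma^2)$, where $C$ is an absolute constant. In contrast, the limiting risk of $\ell_0$ diverges as $c\uparrow1$.*

*(b) Fix $c<1$. Add to the response in (18) a nonzero square-integrable term $h(\xi_1)$ orthogonal to $1$ and $\xi_1$. If $\theta$ is large enough, then with high probability no optimal network satisfies (4) with $\lambda=0$.*

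*Proof.* By homogeneity of the ReLU, a function $a_0+\sum_ja_j\phi(w_j^\top x+b_j)$ with at most $n$ units can be reproduced on the training set at any depth, with $\nu\le\sum_j|a_j|\|w_j\|$ and equality in (2). If such a function interpolates, this sum bounds $\nu(f)$ for every optimal $f$.

(a) Let $\tilde Z$ be the uncentred matrix of the $z_i$. Let $P$ project onto the eigenvectors of $\tilde Z\tilde Z^\top$ with eigenvalue below $\kappa_0$. For a small absolute constant $\kappa_0$, the Marchenko–Pastur law gives $\operatorname{rank}P\le n/20$ with high probability. The range of $P$ is uniformly random, so also $\max_iP_{ii}\le1/16$ with high probability.

Take a unit vector $\alpha\in\mathbf 1^\perp$. Replacing $\alpha$ by $-\alpha$ if necessary, assume that its positive part satisfies $\|\alpha_+\|^2\ge1/2$. Averaging over random signs shows that some vector $u$ with $|u_i|=(\alpha_i)_+$ has $\|Pu\|\le\|\alpha_+\|/4$. Write $u-Pu=\tilde Zw$ with $\|w\|\le\|\alpha_+\|/\sqrt{\kappa_0}$. Then
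$$\alpha^\top\big(\phi(\tilde Zw)+\phi(-\tilde Zw)\big)\ge\|\alpha_+\|^2-\|\alpha_+\|/4\ge0.4\,\|\alpha_+\|.$$
By separation, the convex hull of the centred vectors $\pm\phi(\tilde Zw)$, $\|w\|\le1$, contains the ball of radius $\sqrt{\kappa_0}/5$ in $\mathbf 1^\perp$. Carathéodory's theorem then gives an interpolant with at most $n$ units, and hence $\nu(f)\le5\|\mathbf y\|/\sqrt{\kappa_0}$.

Now use $|f(x)-f(0)|\le\nu(f)\|W_1x\|/\|W_1\|_F$. The empirical and population second-moment matrices of $x$ both have norm at most $C(1+\theta)/n$. Averaging the squared inequality over the training points bounds $f(0)^2$ by $C(1+\theta)(b^2+\sigma^2)$. Averaging it over a test point then bounds the risk. The computation in Theorem 5(a) remains valid for $\ell_0$ whenever $c<1$, and it gives a limiting risk of at least $\sigma^2/(1-c)$.

(b) The Sherman–Morrison formula and (12) give
$$\frac{\|\beta_0\|^2}n\to\frac{\sigma^2+\mathbb Eh^2+b^2/T^2}{1-c}.$$
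Some $t$ has $\mathbb E[h(\xi_1)(\xi_1-t)_+]\ne0$, since otherwise differentiating twice in $t$ would give $h=0$. Subtract a suitable multiple $a(\xi_1-t)_+$ from the response. This lowers $\mathbb Eh^2$ by a constant and changes $b$ by a constant, both independent of $\theta$.

The subtracted term is a single unit of cost $|a|\sqrt{n/\theta_1}$. Interpolate the rest of the response linearly. For large $\theta$ the total cost is below $\|\beta_0\|$ with high probability. But a network that satisfies (4) with $\lambda=0$ has Lipschitz constant at least $\|\beta_0\|$, and hence $\nu(f)\ge\|\beta_0\|$. ∎

## 3 Discussion

#### Summary and related work

In the spiked covariance model with enough low-variance predictors, linear ridge regression describes the optimal deep networks exactly. Weight decay can only add to the implicit penalty, and neither depth nor width can reduce it. The networks follow the linear risk curve for $q\ge12n$, and they leave it before its peak at $q=n$.

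Other reductions of networks to linear models assume linear activations (Chatterji and Long, 2023) or lazy training, where the nonlinearity contributes an extra ridge term (Montanari and Zhong, 2022). Here all layers are optimized without restriction. Zhou et al. (2023) obtained sharp generalization bounds for networks whose first-layer units are constrained to share one direction. In our setting optimality itself forces this structure. It does so already at depth two, whereas the rank bounds of Timor et al. (2023) need large depth. The structure is not automatic: Ardeshir et al. (2023) gave data that a function of one direction can fit, but whose minimum-norm interpolants use many directions.

An exact coincidence of a similar kind, between support vector machines and least squares, was studied by Hsu et al. (2021).

#### Origins of the method

The contraction of graph energies under Lipschitz maps is the Markov property of Dirichlet forms (Beurling and Deny, 1959). Peeling off one layer at a time is standard in norm-based capacity bounds (Neyshabur et al., 2015), and dual certificates for networks appear in Ergen and Pilanci (2021) and Wang et al. (2022). What we add is the one-sided seminorm behind the constant 2 in (3), and the construction of an exact certificate from Mehler's kernel and Gale's theorem.

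#### Undoing the implicit penalty

Negative weight decay makes (1) unbounded below, so it cannot be used directly. Since the optimal network is linear, however, remedies from linear regression apply to it. One is to inflate the interpolator (Freeman, 2025). When $c=0$, the proof of Theorem 5 shows that multiplying the interpolating network's output by $(1+\theta)/\theta$ brings its limiting risk down to $\sigma^2$.

#### Limitations

The results concern global minimizers with unpenalized biases, and we do not show that gradient descent finds them. Theorem 1 holds at every sample size and can be applied to any data. Theorem 2 is asymptotic and uses Gaussian predictors with finitely many spikes of bounded strength. We do not expect the constants 12 and 35 to be sharp. The exact boundary of the linear regime, and whether it depends on depth, remain open.
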